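# LIMIT LAWS AND A LACK-OF-FIT TEST FOR REGRESSION WITH GENERAL DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

### Abstract

Linear regression can be carried out by minimizing any deviation measure of the residuals, but its sampling theory has been developed one class of measures at a time. This paper obtains limit laws that use no smoothness, additivity or symmetry of the convex criterion. The model has a fixed number of regressors, sampled i.i.d. from a regular, rapidly decaying density, and independent errors with smooth log-densities. Suppose that the $p$ slopes are estimated from $N$ observations with error $o_P(N^{-1/4})$ and that no observation dominates the dual solution. Then $N$ times the $R^2$ of the dual solution on the regressors and $k$ further variables is asymptotically $\chi^2_k$, which gives a lack-of-fit test. The squared standardized error of the slopes is asymptotically a mixture of $\chi^2_p$ and $\chi^2_{p+2}$, and the second component can occur. The test comes from a central limit theorem for weights depending arbitrarily on the residuals, in which the exponent $1/4$ is sharp. For i.i.d. errors of finite variance, a truncated form of the test is valid for every finite, lower semicontinuous, distribution-based deviation measure, with no condition on the fit left to check.

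**Keywords:** *deviation measures, generalized linear regression, lack-of-fit tests, risk envelopes, conditional inference, Kac–Rice formula.*

# 1 Introduction

A least squares fit comes with a method for checking it. The residuals are uncorrelated with the regressors by construction. If the model is right, they should be nearly uncorrelated with other variables too, such as squares and products of the regressors, and a chi-square law says how nearly.

Rockafellar, Uryasev and Zabarankin [14] replaced standard deviation in this picture by a general deviation measure $\mathcal D$. They showed that optimality is then certified by an element $Q$ of a risk envelope which is uncorrelated with the regressors. They asked about the sampling distributions that go with such regression, and they closed by posing the problem of finding a test of model adequacy for a general deviation measure.

A natural candidate is to regress the computed $Q$ on the other variables and refer $NR^2$ to a chi-square table. The difficulty is that each coordinate of $Q$ may depend on the whole sample in a discontinuous way. A deviation measure need not be an average of losses or be differentiable, and it may treat different observations differently.

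The available theory relies on additional structure. Sums of convex losses are treated in [1], [5], [10], and in high dimensions with Gaussian regressors in [4]. Linear combinations of ordered residuals, which include mixtures of conditional value-at-risk (CVaR), go back to Jaeckel [11]; see [18] for recent results. The closest ancestor of our test is the regression rank score test of Gutenbrunner, Jurečková, Koenker and Portnoy [9], which uses the dual solutions of quantile regression. Limit theorems for risk-averse sample optimization are proved in [8], [12] under structural assumptions on the risk measure. The optimization theory has meanwhile grown into the risk quadrangle [7], but we know of no limit theorem or test covering general deviation measures.

We show here that convexity can take the place of that structure. We work in a linear model of fixed dimension, with continuously distributed regressors and smooth errors independent of them; the precise conditions are (A1) and (A2) below. The criterion may change arbitrarily with $N$. Suppose the slopes have error $o_P(N^{-1/4})$. Then every weighted sum of the test variables, after removal of their linear dependence on the regressors, obeys the central limit theorem as long as no weight dominates. The weights may be *any measurable function of the entire residual vector and the dual solution*. This yields the test.

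The same argument determines the law of the slopes when no dual weight dominates. Their standardized error is asymptotically a mixture of two distributions, the normal and the normal reweighted by squared length. Thus the squared error lies stochastically between $\chi^2_p$ and $\chi^2_{p+2}$ in the limit. The second component does appear for some deviation measures, so the test remains valid in situations where the standardized estimator is not asymptotically normal.

The proof conditions on the residuals, an idea due to Fisher [6], and uses a change of variables of Kac–Rice type, as in [3], [16], [17]. For least squares with normal errors, tests based on arbitrary functions of the scaled residuals can be calibrated by simulation [15]. Our main observation is that, given the residuals, a convex criterion affects the law of the regressors only through one linear constraint and a positive mixture of squared $p\times p$ determinants. Each term of that mixture involves only $p+1$ linear combinations of the observations, and it can be analyzed uniformly, without further reference to the criterion.

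# 2 Sampling Model

We regard $y\in\mathbb R^N$ as a random variable on $N$ equally likely states. We write $\langle y,y'\rangle=N^{-1}y\cdot y'$, with norm $\|y\|$ and standard deviation $\sigma(y)$. Subgradients refer to $\langle\cdot,\cdot\rangle$. The Euclidean norm of a vector or matrix is $|\cdot|$, and the maximum norm is $|\cdot|_\infty$. Constants $C$ may change from line to line.

As in [14], a deviation measure is a sublinear functional that is unchanged by adding constants and is positive on nonconstant random variables. It is *distribution-based* if it depends only on the distribution of its argument. We need less than this.

**Definition 1** (criteria). *A criterion is a convex function $\mathcal D_N:\mathbb R^N\to\mathbb R$ that is unchanged by adding constants and tends to $\infty$ as $\sigma(y)\to\infty$.*

Every finite deviation measure on the $N$ states is a criterion. Criteria are nonrandom, and no relation between different $N$ is assumed.

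The observations follow the model

$$Y=d\mathbf 1+Xc+Z\gamma+\varepsilon. \tag{1}$$

The rows $x_i\in\mathbb R^p$ of $X$ are the regressors, and the rows $z_i\in\mathbb R^k$ of $Z$ are test variables left out of the fit. The dimensions $p\ge1$ and $k$ are fixed. The fitted model is adequate when $\gamma=0$, and we let $\gamma$ depend on $N$ in order to study power. Put $w_i=(x_i,z_i)$ and $W=(X,Z)$. Unless stated otherwise, we assume the following.

- (A1) The $w_i$ are i.i.d. copies of $w=(x,z)$, which has a nonsingular covariance matrix. The vector $x$ has a density $\mu$ that is continuous almost everywhere, and is continuous and positive at $Ex$. For every $m$, the function $\mu(x)E[(1+|w|)^m\mid x]$ is bounded.
- (A2) The $\varepsilon_i$ are independent of each other and of $W$. They have densities $f_i=e^{\ell_i}$, where $\ell_i\in C^4(\mathbb R)$ and $|\ell_i^{(j)}|\le K$ for $j=2,3,4$ and a fixed $K$.

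Condition (A1) holds, for instance, when $x$ has a log-concave density and $z$ consists of distinct monomials in $x$ of degree at least two. Condition (A2) covers normal, logistic and Student errors.

By an affine change of $x$, and by replacing $z$ with its standardized residual from least squares regression on $(1,x)$, we arrange that

$$Ew=0,\qquad E[ww^\top]=I.$$

The coefficients in (1) refer to these coordinates. The test statistic will not depend on them.

The regression problem is

$$(\mathcal P)\qquad \text{minimize }\ \mathcal D_N(Y-Xc')\ \text{ over } c'\in\mathbb R^p,$$

with the intercept then fixed by matching means. Let $\hat c$ be the solution for which $\sigma(Y-X\hat c)$ is least. A *dual solution* is a vector $\hat G$ with

$$\hat G\in\partial\mathcal D_N(Y-X\hat c),\qquad X^\top\hat G=0. \tag{2}$$

It has mean zero. For a deviation measure, $\hat G=1-\hat Q$, where $\hat Q$ solves the dual problem of [14, Theorem 5]. The dual solutions form the subdifferential of the finite convex function $Y\mapsto\min(\mathcal P)$. Since $Y$ has a density given $W$, the dual solution is almost surely unique.

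With $s(r)=(-\ell_i'(r_i))_{i\le N}$, we set

$$\hat t=\hat c-c,\qquad \hat r=\varepsilon+Z\gamma-X\hat t,\qquad \hat s=s(\hat r),\qquad \hat u=\hat G/|\hat G|,\qquad \hat A=\hat u\cdot\hat s.$$

The observed residual vector is $\hat r$ minus its mean.

**Definition 2** (residual weights). *Let $\mathcal F_N$ be the $\sigma$-field generated by $(\hat r,\hat G)$. A residual weight vector is an $\mathcal F_N$-measurable $a\in\mathbb R^N$ with $|a|=1$, defined with probability tending to 1. It is diffuse if $|a|_\infty\to0$ in probability.*

For $\mathcal F_N$-measurable laws $\nu_N$, we write $\xi_N\approx\nu_N$ if $E[F(\xi_N)\mid\mathcal F_N]-\nu_N(F)\to0$ in probability for every bounded continuous $F$. The standard normal law on $\mathbb R^k$ is $\mathcal N_k$, and $\varphi$ is the density of $\mathcal N_p$. For $\pi\in[0,1]$, let $\Lambda_\pi$ be the law on $\mathbb R^p$ with density

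$$\big(1-\pi+\pi|y|^2/p\big)\,\varphi(y).$$

Under $\Lambda_\pi$, the law of $|y|^2$ is the mixture $(1-\pi)\chi^2_p+\pi\chi^2_{p+2}$.

# 3 Conditioning on the Residuals

Throughout this section we fix $\tau=\tau_N$ with

$$\max\{N^{-1/2},|\gamma|\}\le\tau=o(N^{-1/4}). \tag{3}$$

For $r\in\mathbb R^N$ and $h\in\mathbb R^{p+k}$, write $s=s(r)$ and

$$n_i(r,h)=E\Big[1_{\{|w|\le N^{1/8}\}}\frac{f_i(r_i+h\cdot w)}{f_i(r_i)}\Big],\qquad n(r,h)=\prod_i n_i(r,h).$$

**Proposition 1** (regular residual vectors). *There are a constant $K_1$ and numbers $\eta_N\to0$ with the following property. Let $\mathcal R_N$ be the set of $r$ such that $\sum_i s_i^8\le K_1N$ and $|\log n(r,h)|\le\eta_N$ for all $|h|\le2\tau$. Then the event*

$$\Omega_N=\big\{\max_i|w_i|\le N^{1/8},\ \ \varepsilon-Wh'\in\mathcal R_N\text{ for all }|h'|\le2\tau\big\}$$

*has probability tending to 1.*

**Proof.** For every real $v$,

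$$1=\int f_i(y+v)\,dy\ge E\exp\big(v\ell_i'(\varepsilon_i)-Kv^2/2\big).$$

Hence the variables $\ell_i'(\varepsilon_i)$ have uniformly bounded moments of every order. So does $w$, and $\ell_i'$ is Lipschitz. This takes care of the conditions on $\max|w_i|$ and $\sum s_i^8$.

If $\sum s_i^8\le K_1N$, then $|s_i|\le CN^{1/8}$. Uniformly for $|w|\le N^{1/8}$ and $|h|\le2\tau$, we then have

$$f_i(r_i+h\cdot w)/f_i(r_i)=\exp\big(-s_i\,h\cdot w+O(|h\cdot w|^2)\big)=1+o(1). \tag{4}$$

Put $f_{ij}=f_i^{(j)}/f_i$, so that $|f_{ij}|\le C(1+|\ell_i'|)^j$ for $j\le4$. Truncation at $N^{1/8}$ changes the moments of $w$ by less than any power of $N^{-1}$. Taylor's formula therefore gives

$$\log n_i(r,h)=\tfrac12|h|^2f_{i2}(r_i)+\tfrac16E[(h\cdot w)^3]f_{i3}(r_i)+O\big(\tau^4(1+s_i^4)\big).$$

We have $Ef_{ij}(\varepsilon_i)=\int f_i^{(j)}=0$ for $j=2,3$. Also, $f_{i2}'$, $f_{i2}''$ and $f_{i3}'$ are bounded by $C(1+|\ell_i'|)^2$. For $r=\varepsilon-Wh'$, uniformly in $|h'|\le2\tau$, it follows that

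$$\sum_i f_{i2}(r_i)=\sum_i f_{i2}(\varepsilon_i)-h'\cdot\sum_i w_if_{i2}'(\varepsilon_i)+O_P(N\tau^2)=O_P(\sqrt N),$$

and that $\sum_i f_{i3}(r_i)=O_P(N\tau)$. Thus $\log n(r,h)=O_P(\sqrt N\tau^2+N\tau^4)=o_P(1)$, uniformly in $h$ and $h'$. $\square$

From now on $r\in\mathcal R_N$, $|t|\le\tau$ and $h=(t,-\gamma)$. Let $P_{r,t}$ be the law under which the $w_i$ are independent and have densities

$$g_i(w)=1_{\{|w|\le N^{1/8}\}}\frac{f_i(r_i+h\cdot w)}{f_i(r_i)\,n_i(r,h)}$$

with respect to the law of $w$. For nonrandom $t$, this is the law of $W$ given $\varepsilon-Wh=r$ and $\max|w_i|\le N^{1/8}$. Define

$$X^\circ=X+st^\top,\qquad Z^\circ=Z-s\gamma^\top,\qquad W^\circ=(X^\circ,Z^\circ).$$

By (4), $g_i=1+o(1)$ uniformly on $\{|w|\le N^{1/8}\}$. Under $P_{r,t}$, the vector $w_i$ has mean $-s_ih+O(\tau^2(1+s_i^2))$, covariance $I+o(1)$ and bounded moments. With Rosenthal's inequality, this gives

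$$\sum_i|Ew_i^\circ|^2\le CN\tau^4\to0,\qquad E|W^{\circ\top}v|^m\le C_m|v|^m\quad(v\in\mathbb R^N). \tag{5}$$

For a unit vector $u$, let $dX_u$ be Lebesgue measure on the subspace $\{X\mid X^\top u=0\}$. Using the versions of $\mu$ and $P(dz\mid x)$ in (A1), define the *slice* of $P_{r,t}$ as the measure

$$P^u_{r,t}(dX,dZ)=\prod_i\big[g_i(w_i)\mu(x_i)P(dz_i\mid x_i)\big]\,dX_u.$$

We denote integration against it by $E^u$. If $u_j\ne0$, the integral can be computed by solving the constraint for $x_j$ and using $dX_u=|u_j|^{-p}\prod_{i\ne j}dx_i$.

Finally, let $B$ be an $N\times p$ matrix such that $(u,B)$ has orthonormal columns. Let $\Pi_{r,u,B}$ be the probability law of $(t,X,Z)$ proportional to

$$1_{\{|t|\le\tau\}}\;n(r,h)\,\det(B^\top X)^2\,P^u_{r,t}(dX,dZ)\,dt. \tag{6}$$

Proposition 4 will show that it is well defined for large $N$. No criterion appears in (6).

**Proposition 2** (exact conditional law). *Let $\mathcal D$ be smooth and strongly convex on $\mathbb R^N$, with gradient $G$. Let $\hat t$ minimize $\mathcal D(\varepsilon+Z\gamma-Xt)$, with residual $\hat r$. Condition on $\hat r=r\in\mathcal R_N$, $|\hat t|\le\tau$ and $\max|w_i|\le N^{1/8}$. For almost every such $r$, the law of $(\hat t,X,Z)$ is a finite mixture of laws $\Pi_{r,u,B}$ with $u=G(r)/|G(r)|$.*

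**Proof.** Let $H$ be the derivative of $G$ and $e=\varepsilon+Z\gamma$. Almost surely $X$ has full rank. Also $G(\hat r)\ne0$ almost surely, since $G$ has only one zero and $e$ has a density given $X$.

For $X$ of full rank, $t\mapsto X^\top G(e-Xt)$ is a diffeomorphism of $\mathbb R^p$ with absolute Jacobian $\det(X^\top HX)$. Let $\kappa_\delta$ be a compactly supported approximate identity on $\mathbb R^p$. Let $\Phi(r,t,X)$ be continuous with compact support in $\{G(r)\ne0,\ \operatorname{rank}X=p\}$. Then

$$\iint\Phi(\hat r,\hat t,X)\,de\,dX=\lim_{\delta\to0}\iiint\Phi(r,t,X)\,\kappa_\delta\big(X^\top G(r)\big)\det\big(X^\top H(r)X\big)\,dX\,dt\,dr,$$

where we have substituted $r=e-Xt$. Since $X^\top G(r)=|G(r)|X^\top u$, the limit is

$$\iiint\Phi(r,t,X)\,|G(r)|^{-p}\det\big(X^\top H(r)X\big)\,dX_u\,dt\,dr.$$

This is an identity between Radon measures, so it extends to nonnegative Borel $\Phi$. Insert the density of the data, noting that $\varepsilon_i=r_i+h\cdot w_i$. The law of $(\hat r,\hat t,X,Z)$ is therefore

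$$|G(r)|^{-p}\det\big(X^\top H(r)X\big)\prod_i\big[f_i(r_i+h\cdot w_i)\mu(x_i)P(dz_i\mid x_i)\big]\,dX_u\,dt\,dr.$$

Diagonalize the quadratic form $H(r)$ on $u^\perp$, with eigenvalues $\lambda_j>0$ and orthonormal eigenvectors $b_j$. When $X^\top u=0$, the Cauchy–Binet formula gives

$$\det\big(X^\top H(r)X\big)=\sum_{|J|=p}\Big(\prod_{j\in J}\lambda_j\Big)\det(B_J^\top X)^2,\qquad B_J=(b_j)_{j\in J}.$$

The coefficients are positive and depend only on $r$. Comparison with (6) finishes the proof. $\square$

The next estimates use Hölder's inequality in the manner of Ball [2].

**Proposition 3** (bounds on slices). *The following hold for large $N$, uniformly in $r$ and $t$.*

(a) *Let $\chi_i(\xi)=|E\exp(\mathrm i\xi\cdot x_i+\mathrm i\zeta_i\cdot z_i)|$ under $P_{r,t}$, where $\max|\zeta_i|\to0$. Then $\chi_i(\xi)\le\exp(-\min\{|\xi|^2,1\}/C)$. For any $\xi_i\in\mathbb R^p$ and any unit vector $v$ with $|v|_\infty\le\frac12$,*

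$$\int_{\mathbb R^p}\prod_i\chi_i(v_i\eta+\xi_i)^{1/2}\,d\eta\le C. \tag{7}$$

(b) *For any unit vector $u$ and any matrix $V$ with at most $p+2$ columns, each of unit length, $E^u(1+|V^\top X^\circ|)^m\le C_m$.*

**Proof.** (a) For small $\xi$, the pointwise bound follows from the covariance and third moments of $w_i$. For $\xi$ away from zero, it holds because $\chi_i$ is uniformly close to the modulus of the Fourier transform of $\mu$, which stays away from 1. Since $g_i\le2$, Plancherel's theorem gives $\int\chi_i^2\le C$. Together these imply $\int\chi_i^m\le Cm^{-p/2}$ for all $m\ge2$. Hölder's inequality with exponents $v_i^{-2}$ now bounds the integral in (7) by

$$\prod_{v_i\ne0}\Big(|v_i|^{-p}\int\chi_i^{1/(2v_i^2)}\Big)^{v_i^2}\le C.$$

(b) For every unit vector $v$, the convolution that defines the density of $X^\top v$ is everywhere at most $C$. If $|v|_\infty>\frac12$, this follows from the boundedness of $\mu$. Otherwise the convolution is continuous, and (7) applies through Fourier inversion.

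Suppose some $|u_j|\ge\frac12$. We have

$$1+|V^\top X^\circ|\le C(1+|x_j|)\Big(1+\Big|\sum_{i\ne j}V_ix_i^{\circ\top}\Big|\Big),$$

where $V_i$ is the $i$th row of $V$, written as a column. Solve the constraint for $x_j$, and use (5) with the boundedness of $(1+|x|)^m\mu(x)$.

Otherwise, divide the indices into two groups, each with $\sum u_i^2\ge\frac14$. Bound $(1+|V^\top X^\circ|)^m$ by a constant times the sum of the corresponding expressions for the two groups. In each term, integrate out the other group first. That produces a density bounded by $C$, and (5) bounds what remains. $\square$

**Proposition 4** (limits of the conditional laws). *For each $N$ choose $r\in\mathcal R_N$, a matrix $(u,B)$ with orthonormal columns, and a unit vector $a$. Put $A=u\cdot s$. For $N\ge N_0$, the measure (6) has finite positive mass. Under $\Pi_{r,u,B}$ the following hold, with $N_0$ and $C$ independent of the choices.*

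(a) *$E|X^{\circ\top}a|\le C$.*

(b) *If $|a|_\infty\to0$, then $Z^{\circ\top}a\Rightarrow\mathcal N_k$.*

(c) *If also $|u|_\infty\to0$ and $\tau|A|\to\infty$, then every subsequence has a further subsequence along which $(At,Z^{\circ\top}a)\Rightarrow\Lambda_\pi\otimes\mathcal N_k$ for some $\pi\in[0,1]$.*

(d) *If $\tau|A|$ is bounded and $\tau'=o(\tau)$, then the probability of $|t|\le\tau'$ tends to 0.*

**Proof.** We may pass to subsequences throughout. Except when proving (a), we may assume $|a|_\infty\to0$. Put

$$\beta=B^\top s,\qquad \varrho=\min\{\tau,1/|A|\},\qquad \omega=1+\varrho|\beta|,\qquad t=\varrho\theta.$$

Arrange that $\varrho A\to\alpha$, $\tau/\varrho\to R\in[1,\infty]$, $1/\omega\to b_0$ and $\varrho\beta/\omega\to\beta_0$. Then $b_0+|\beta_0|=1$. Write

$$U_N=X^{\circ\top}u,\qquad S_N=B^\top X^\circ,\qquad Z_N=Z^{\circ\top}a.$$

The constraint $X^\top u=0$ says that $U_N=At$.

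*Step 1: the limit without the constraint.* Order the rows $V_i=(u_i,B_i)$ of $V=(u,B)$ by decreasing length, so that $|V_i|^2\le(p+1)/i$. Arrange that $V_i\to\bar V_i=(\bar u_i,\bar B_i)$ for each $i$. The matrix $\Sigma=I-\sum_i\bar V_i\bar V_i^\top$ is positive semidefinite. Define

$$\begin{pmatrix}U^\top\\ S\end{pmatrix}=\sum_{i\ge1}\bar V_ix_i^\top+\Sigma^{1/2}\mathcal G, \tag{8}$$

where the $x_i$ are i.i.d. with density $\mu$ and $\mathcal G$ is an independent $(p+1)\times p$ standard normal matrix.

For any admissible sequence $t$, under $P_{r,t}$,

$$(U_N,S_N,Z_N)\Rightarrow(U,S,Z_\infty), \tag{9}$$

with $Z_\infty\sim\mathcal N_k$ independent of $(U,S)$. To see this, let $J_N\to\infty$ so slowly that

$$\sum_{i\le J_N}\big(|V_i-\bar V_i|+|a_i|+\tau|s_i|+E|g_i(w)-1|\big)\to0.$$

The first $J_N$ rows give the series in (8) and contribute nothing to $Z_\infty$. The Lindeberg theorem applies to the remaining rows. Their means are negligible by (5), and their covariances are $I+o(1)$. This proves (9), and the same argument works with any fixed row omitted.

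The pair $(U,S)$ has a density. Indeed, $\Sigma+\sum_{i\le J}\bar V_i\bar V_i^\top$ is nonsingular for some $J$. The corresponding independent summand of (8) is then a surjective linear image of a random vector with a density.

*Step 2: the limit on the slice.* We claim that, for almost every $|\theta|<R$, the image of $P^u_{r,\varrho\theta}$ under $(S_N,Z_N)$ converges weakly to $\nu_{\alpha\theta}\otimes\mathcal N_k$. Here $\nu_y$ is a finite, absolutely continuous measure on $p\times p$ matrices, and it is nonzero for small $|y|$.

Suppose first that every $\bar u_i$ is zero, which is equivalent to $|u|_\infty\to0$. Then $U\sim\mathcal N_p$ is independent of $S$. For a matrix $\Xi$ and a vector $\zeta$, Fourier inversion gives

$$E^ue^{\mathrm i\operatorname{tr}(\Xi^\top S_N)+\mathrm i\zeta\cdot Z_N}=(2\pi)^{-p}\int e^{-\mathrm i\eta\cdot At}\,Ee^{\mathrm i\eta\cdot U_N+\mathrm i\operatorname{tr}(\Xi^\top S_N)+\mathrm i\zeta\cdot Z_N}\,d\eta.$$

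The inversion is valid pointwise because the left side is a value of a continuous convolution. The integrand has modulus $\prod\chi_i(u_i\eta+\xi_i)$, with $\xi_i=\Xi^\top B_i$ and $\zeta_i=a_i\zeta$. If $|\eta|\ge L$ and $|u|_\infty\le1/L$, then

$$\sum_i\min\{|u_i\eta+\xi_i|^2,1\}\ge\tfrac12\sum_i\min\{u_i^2|\eta|^2,1\}-\sum_i|\xi_i|^2\ge\tfrac12L^2-|\Xi|^2.$$

Apply the pointwise bound of Proposition 3(a) to one square root of the modulus, and (7) to the other. The integral over $|\eta|\ge L$ is then small for large $L$, uniformly in large $N$. By (9) and Lévy's continuity theorem, the claim holds with $\nu_y=\varphi(y)\operatorname{Law}(S)$.

Suppose next that $\bar u_j\ne0$ for some $j$. Let a superscript $-$ indicate omission of row $j$. On the slice, $x_j^\circ=(At-U_N^-)/u_j$ and $x_j=x_j^\circ-s_jt$, where $s_jt\to0$. By (A1), (4) and $a_j\to0$, for bounded Lipschitz $F$ we have

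$$E^uF(S_N,Z_N)=|u_j|^{-p}E\big[\mu(x_j)F(S_N^-+B_jx_j^{\circ\top},Z_N^-)\big]+o(1).$$

Put $\xi=(y-U^-)/\bar u_j$ with $y=\alpha\theta$. Either $U^-$ has a density or $U^-=0$. In both cases, for almost every $\theta$, the function $\mu$ is almost surely continuous at $\xi$. When $U^-=0$ and $\alpha=0$, this uses continuity at the mean. Step 1 therefore gives the claimed convergence with

$$\nu_y(F)=|\bar u_j|^{-p}E\big[\mu(\xi)F(S^-+\bar B_j\xi^\top)\big].$$

The argument of $F$ equals $S+\bar B_j(y-U)^\top/\bar u_j$, which has a density. Thus $\nu_y$ is absolutely continuous. Moreover $0$ lies in the support of $U^-$, because it lies in the support of each independent summand. Since $\mu$ is positive near $0$, the measure $\nu_y$ is nonzero for small $|y|$.

*Step 3: integration over $t$.* Since $B^\top X=S_N-\beta t^\top$, we have

$$\det(B^\top X)/\omega=\big(\det S_N-\varrho\,\theta^\top\operatorname{adj}(S_N)\beta\big)/\omega.$$

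The coefficients of this polynomial converge to those of

$$\Delta_\theta(S)=b_0\det S-\theta^\top\operatorname{adj}(S)\beta_0,$$

which is not the zero polynomial when $\theta\ne0$.

On the slice, $U_N=\varrho A\theta$, and $|\theta|>1$ is admissible only when $\varrho|A|=1$. Hence $|\theta|\le1+|U_N|$. Proposition 3(b) gives, for every unit vector $a$,

$$E^u\big[(1+|X^{\circ\top}a|)\det(B^\top X)^2\big]/\omega^2\le C(1+|\theta|)^{-p-1}. \tag{10}$$

It also gives the uniform integrability needed to insert polynomials in Step 2. Recall that $n(r,h)\to1$ uniformly. By dominated convergence, the image of (6) under $(\theta,Z_N)$, divided by $\varrho^p\omega^2$, converges weakly to

$$1_{\{|\theta|<R\}}\,\nu_{\alpha\theta}(\Delta_\theta^2)\,d\theta\otimes\mathcal N_k. \tag{11}$$

This measure has finite positive mass by Step 2. The sequence of choices was arbitrary, so the rescaled masses are bounded below uniformly for large $N$. Now (a) follows from (10), and (b) from (11). In (d) we have $\tau'/\varrho\to0$, so (d) also follows from (10).

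*Step 4: the two components.* In case (c), $R=\infty$, $At=\pm\theta$ for large $N$, and the density of $\theta$ in (11) is $\varphi(\theta)E\Delta_\theta(S)^2$.

Each $x_i$ enters $S$ through a matrix of rank at most one, so $\Delta_\theta(S)$ is affine in each $x_i$ separately. Its second moment is therefore unchanged when the $x_i$ are replaced, one at a time, by standard normal vectors. The series (8) converges in every $L^m$, so we may take $S$ to be a standard normal matrix. The determinant and the $p^2$ cofactors of such a matrix are mutually orthogonal, with second moments $p!$ and $(p-1)!$ respectively. Hence

$$E\Delta_\theta(S)^2=p!\,\big(b_0^2+|\beta_0|^2|\theta|^2/p\big).$$

This proves (c) with $\pi=|\beta_0|^2/(b_0^2+|\beta_0|^2)$. $\square$

# 4 Limit Laws and the Test

The estimates just obtained do not involve the criterion. They therefore survive the passage from smooth criteria to arbitrary ones.

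**Theorem 1** (limit laws for arbitrary criteria). *Assume (A1), (A2) and $\gamma=o(N^{-1/4})$. Let $\mathcal D_N$ be any criteria for which $\hat t=o_P(N^{-1/4})$.*

(a) *There is a constant $C$ such that, for all residual weights $a$ and all $L>0$,*

$$\limsup_N P\big(|X^\top a+(a\cdot\hat s)\hat t\,|>L\big)\le C/L.$$

(b) *For all diffuse residual weights $a$,*

$$Z^\top a-(a\cdot\hat s)\gamma\ \approx\ \mathcal N_k.$$

(c) *If $\hat u$ is diffuse, there are $\mathcal F_N$-measurable $\pi_N\in[0,1]$ such that, for all diffuse residual weights $a$,*

$$\big(\hat A\,\hat t,\ \ Z^\top a-(a\cdot\hat s)\gamma\big)\ \approx\ \Lambda_{\pi_N}\otimes\mathcal N_k.$$

**Proof.** Choose $\tau$ as in (3), and $\tau'=o(\tau)$, so that $P(|\hat t|\ge\tau')\to0$. Choose $\delta_N\to0$ so that the diffuse vectors in question have maximum norm at most $\delta_N$ with probability tending to 1.

In each part we define a bounded function $\Gamma_a(r,G,t,X,Z)$, indexed by a compact set $\mathcal A_N$ of nonrandom vectors. In (a), $\mathcal A_N$ is the unit sphere and

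$$\Gamma_a=\min\{1,|X^{\circ\top}a|/L\}-C/L,$$

with $C$ from Proposition 4. In (b) and (c), $\mathcal A_N$ consists of the unit vectors with $|a|_\infty\le\delta_N$. For bounded continuous $F$, take $\Gamma_a=F(Z^{\circ\top}a)-\mathcal N_k(F)$ in (b), and in (c) take

$$\Gamma_a=\vartheta(|u|_\infty/\delta_N)\Big[F(At,Z^{\circ\top}a)-\max_\pi(\Lambda_\pi\otimes\mathcal N_k)(F)-2\sup|F|\,\big(1-\vartheta(|t|/\tau')\big)\Big].$$

Here $u=G/|G|$, $A=u\cdot s(r)$, and $\vartheta$ is a continuous function with values in $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. In (c) we put $\Gamma_a=0$ when $G=0$.

Proposition 4 gives numbers $\eta_N'\downarrow0$ such that $\Pi_{r,u,B}(\Gamma_a)\le\eta_N'$ for all $r\in\mathcal R_N$, $G\ne0$, $B$ and $a\in\mathcal A_N$. In (c), any sequence violating this would have a subsequence covered by Proposition 4(c) or 4(d).

Let $a^1,\dots,a^m\in\mathcal A_N$, and let $\zeta_1,\dots,\zeta_m$ be nonnegative Borel functions of $(r,G)$ with sum at most 1. On $\Omega_N\cap\{|\hat t|\le\tau\}$ we have $\hat r\in\mathcal R_N$. For a smooth, strongly convex function in place of $\mathcal D_N$, Proposition 2 therefore yields

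$$\sum_jE\big[\zeta_j(\hat r,\hat G)\,\Gamma_{a^j}(\hat r,\hat G,\hat t,X,Z)\big]\le\eta_N'+\sup|\Gamma|\,\big[P(\Omega_N^c)+P(|\hat t|\ge\tau)\big]. \tag{12}$$

Now fix $N$. Let $\mathcal D^\nu$ be the convolution of $\mathcal D_N$ with a smooth symmetric probability density supported in the ball of radius $\nu^{-2}$, plus $\nu^{-1}\sigma^2+\nu^{-2}\|\cdot\|^2$. By Jensen's inequality and local Lipschitz continuity, its optimal residual $r^\nu$ satisfies

$$\mathcal D_N(r^\nu)+\nu^{-1}\sigma^2(r^\nu)\le\mathcal D_N(\hat r)+\nu^{-1}\sigma^2(\hat r)+O(\nu^{-2}).$$

Also $\mathcal D_N(r^\nu)\ge\mathcal D_N(\hat r)$. Thus $\limsup\sigma(r^\nu)\le\sigma(\hat r)$ and $\mathcal D_N(r^\nu)\to\mathcal D_N(\hat r)$. By the rule defining $\hat c$, we get $t^\nu\to\hat t$ almost surely. The gradients $G^\nu$ are bounded and their cluster points satisfy (2), by [13, Theorem 24.5]. Hence $G^\nu\to\hat G$ almost surely.

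It follows that (12) holds for $\mathcal D_N$ when the $\zeta_j$ are continuous. In (c) we must add $2\sup|\Gamma|\,P(\hat G=0)=o(1)$ to the right side. The inequality extends to Borel $\zeta_j$ by approximation in $L^1$, projecting the continuous approximants onto the simplex. Next approximate a measurable $\mathcal A_N$-valued $a$ by functions with finitely many values. We obtain $E[\zeta\Gamma_a]\le o(1)$ uniformly over $\mathcal F_N$-measurable $\zeta\in[0,1]$, that is,

$$E\big(E[\Gamma_a\mid\mathcal F_N]\big)_+\to0.$$

This proves (a), and applied to $\pm F$ it proves (b).

In (c), it shows that asymptotically the conditional expectation of each $F$ lies between $(\Lambda_0\otimes\mathcal N_k)(F)$ and $(\Lambda_1\otimes\mathcal N_k)(F)$. Choose a bounded continuous $F_0$ on $\mathbb R^p$ with $\Lambda_0(F_0)=0$ and $\Lambda_1(F_0)=1$. Let $\pi_N$ be the point of $[0,1]$ nearest to $E[F_0(\hat A\hat t)\mid\mathcal F_N]$. Every $F$ is a constant, plus a multiple of $F_0$, plus a function whose integral vanishes under both limit laws. This proves (c). $\square$

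Let $\tilde Z$ be the residual of $Z$ from least squares regression on $(\mathbf 1,X)$ in the sample. For a unit vector $a$ with mean zero, define

$$T_N(a)=N\,a^\top\tilde Z(\tilde Z^\top\tilde Z)^{-1}\tilde Z^\top a.$$

For a deviation measure, (2) shows that $T_N(\hat u)$ is $N$ times the ordinary $R^2$ from regressing $\hat Q$ on $(\mathbf 1,X,Z)$. Its computation requires no derivative of the criterion and no estimate of the error density.

**Theorem 2** (lack-of-fit test). *Under the hypotheses of Theorem 1, let $a$ be diffuse residual weights with mean zero, for instance $\hat u$ when it is diffuse.*

(a) *If $\gamma=0$, then $T_N(a)\approx\chi^2_k$.*

(b) *If $\gamma=O(N^{-1/2})$, the same holds with the noncentral $\chi^2_k$ law of parameter $(a\cdot\hat s)^2|\gamma|^2$.*

(c) *If $|a\cdot\hat s|\,|\gamma|\to\infty$ in probability, then $T_N(a)\to\infty$ in probability.*

**Proof.** We have $|\hat s|=O_P(\sqrt N)$, so Theorem 1(a) gives $X^\top a=o_P(N^{1/4})$. The sample coefficients of $Z$ on $(\mathbf 1,X)$ are $O_P(N^{-1/2})$. Hence $\tilde Z^\top a=Z^\top a+o_P(1)$. Since $\tilde Z^\top\tilde Z/N\to I$, all three assertions follow from Theorem 1(b). $\square$

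**Example 1** (confidence regions under normal errors). *Under the hypotheses of Theorem 1(c), suppose that $\gamma=0$, the errors are i.i.d. normal, and each $\mathcal D_N$ is a deviation measure. Then*

$$\frac{N\,\mathcal D_N(\hat r)^2\,\sigma^2\big(X(\hat c-c)\big)}{\sigma(\hat r)^4\,\sigma^2(\hat Q)}\ \approx\ (1-\pi_N)\chi^2_p+\pi_N\chi^2_{p+2}.$$

*A quantile of $\chi^2_{p+2}$ thus gives a computable confidence ellipsoid for $c$ with at least the nominal asymptotic coverage.*

**Detail.** If the error variance is $\sigma_0^2$, then $\hat s$ differs from $\hat r/\sigma_0^2$ by a constant. Positive homogeneity gives $\langle\hat G,\hat r\rangle=\mathcal D_N(\hat r)$, so $\hat A=\sqrt N\,\mathcal D_N(\hat r)/(\sigma_0^2\sigma(\hat Q))$. Finally, $\sigma(\hat r)\to\sigma_0$ and $\sigma(X\hat t)=(1+o_P(1))|\hat t|$. $\square$

# 5 Application to Deviation Measures

The rate hypothesis can be checked by evaluating the criterion at the errors alone. Let $G(y)$ be the element of least norm in $\partial\mathcal D_N(y)$. Put $A(y)=G(y)\cdot s(y)/|G(y)|$, with $A(y)=0$ if $G(y)=0$.

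**Proposition 5** (rate of convergence). *Let $\mathcal D_N$ be any criteria and $\gamma=o(N^{-1/4})$. If $\alpha_N/N^{1/4}\to\infty$ and $P(A(\varepsilon)\ge\alpha_N)\to1$, then $\hat t=O_P(1/\alpha_N)$.*

**Proof.** Choose $\tau$ as in (3) with $\tau\alpha_N\to\infty$. Fix $L$, and let $t$ be one of the $2p$ points $\pm Le_j/\alpha_N$, where the $e_j$ are the coordinate vectors. Put $r=\varepsilon+Z\gamma-Xt$ and $u=G(r)/|G(r)|$.

On $\{r\in\mathcal R_N,\ \max|w_i|\le N^{1/8}\}$, the law of $(r,W)$ is $n(r,h)\prod f_i(r_i)\,P_{r,t}(dW)\,dr$. Proposition 1 thus gives $P(A(r)\ge\alpha_N)\to1$. By (5), with probability at least $1-C/L-o(1)$, the vector $X^{\circ\top}u$ has $\ell^1$ norm at most $L/2$ at all $2p$ points.

The subgradient inequality and $\mathcal D_N(\hat r)\le\mathcal D_N(r)$ give $X^\top u\cdot(\hat t-t)\ge0$. Equivalently,

$$\big(A(r)t-X^{\circ\top}u\big)\cdot(\hat t-t)\le0.$$

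Dividing by $A(r)L/\alpha_N\ge L$, we obtain

$$\pm\hat t_j-L/\alpha_N\le\tfrac12\big(|\hat t|_\infty+L/\alpha_N\big)$$

for every $j$ and both signs. Hence $|\hat t|_\infty\le3L/\alpha_N$. $\square$

We consider two settings, both with identically distributed errors.

- (I) The errors have finite variance. A finite, lower semicontinuous, distribution-based deviation measure $\mathcal D$ is given on $\mathcal L^2$ of an atomless space, and $\mathcal D_N(y)$ is its value at the empirical distribution of $y$.
- (II) The errors are normal, and the $\mathcal D_N$ are any deviation measures with $C^{-1}N^{-1}\sum|y_i-\bar y|\le\mathcal D_N(y)\le C\sigma(y)$.

Setting (II) includes the state-dependent measures of [14, Example 3] when their coefficients lie between two positive constants.

Let $\hat G^*$ be obtained by truncating the entries of $\hat G$ at $\pm N^{1/4}$ and then subtracting the mean. Put $a^*=\hat G^*/|\hat G^*|$. When the dual weights are bounded, as for CVaR, $a^*=\hat u$ for large $N$.

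**Theorem 3** (a test for general deviation measures). *Assume (A1), (A2), $\gamma=o(N^{-1/4})$, and either (I) or (II). Then $\hat t=O_P(N^{-1/2})$, the weights $a^*$ are diffuse, and $a^*\cdot\hat s\ge\sqrt N/C$ with probability tending to 1. Consequently $T_N(a^*)\Rightarrow\chi^2_k$ if $\gamma=0$, and $T_N(a^*)\to\infty$ in probability if $\sqrt N|\gamma|\to\infty$.*

**Proof.** A finite, lower semicontinuous convex functional on $\mathcal L^2$ is continuous. Thus $\mathcal D_N\le C\sigma$ in both settings. Every subgradient $G$ then satisfies $\|G\|^2\le\mathcal D_N(G)\le C\|G\|$, so $\|G\|\le C$.

We claim that, whenever $\|r-\varepsilon\|\to0$ in probability and $G\in\partial\mathcal D_N(r)$,

$$\langle G,s(r)\rangle\ge1/C\quad\text{with probability tending to 1.} \tag{13}$$

In (II), the left side is $\mathcal D_N(r)/\sigma_0^2$, and the claim is immediate.

In (I), apply the subgradient inequality to a transposition of coordinates. This gives $(G_i-G_j)(r_i-r_j)\ge0$, so $G$ and $r$ can be sorted together. Let $g_N$ and $q_N$ be their increasing rearrangements as step functions on $(0,1)$. Let $f=e^\ell$ and $q$ be the density and quantile function of the errors.

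Then $q_N\to q$ in $L^2(0,1)$ in probability. Hence $\ell'(q_N)\to\ell'(q)$ in the same sense, and $\int g_Nq_N=\mathcal D_N(r)\to\mathcal D(\varepsilon_1)>0$. With probability tending to 1, $g_N$ therefore belongs to the weakly compact set

$$\Big\{g\text{ nondecreasing}\ \Big|\ \int g=0,\ \int g^2\le C^2,\ \int gq\ge\tfrac12\mathcal D(\varepsilon_1)\Big\}.$$

For $g$ in this set, Fubini's theorem gives

$$-\int_0^1g\,\ell'(q)=\int_{(0,1)}f(q(v))\,dg(v)>0.$$

The left side is weakly continuous in $g$, so it has a positive minimum. This proves (13).

Taking $r=\varepsilon$ in (13) gives $A(\varepsilon)\ge\sqrt N/C$ with probability tending to 1, and Proposition 5 gives the rate. We may then take $r=\hat r$ in (13).

The truncation affects a fraction $O(N^{-1/2})$ of the entries. By the Cauchy–Schwarz inequality on those entries,

$$\langle\hat G^*-\hat G,y\rangle\to0\quad\text{in probability} \tag{14}$$

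whenever $y$ is within $o_P(1)$, in $\|\cdot\|$, of an i.i.d. square integrable sample. This applies to $y=\hat s$, so $\langle\hat G^*,\hat s\rangle\ge1/C$ with probability tending to 1. Then $\|\hat G^*\|$ is bounded above and away from zero. Hence $|a^*|_\infty=O_P(N^{-1/4})$ and $a^*\cdot\hat s\ge\sqrt N/C$. Theorem 2 finishes the proof. $\square$

Outside the model, the test detects every fixed alternative in which the omitted variables would lower the deviation.

**Proposition 6** (fixed alternatives). *Let $\mathcal D$ and $\mathcal D_N$ be as in (I). In place of (1), (A1) and (A2), assume only that $(Y_i,x_i,z_i)$ are i.i.d. and square integrable, and that $(x_1,z_1)$ has nonsingular covariance. Suppose that for some $c_*,\gamma_*$,*

$$\mathcal D(Y_1-c_*\cdot x_1-\gamma_*\cdot z_1)<\min_{c'}\mathcal D(Y_1-c'\cdot x_1).$$

*Then $T_N(a^*)\ge N/C$ with probability tending to 1, for any choice of dual solution.*

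**Proof.** The sample deviations converge for each choice of coefficients, by the convergence of quantile functions used above. The functions of $c'$ are convex and their limit has bounded level sets, so their minima converge too.

We have $\langle\hat G,y\rangle\le\mathcal D_N(y)$ for all $y$, with equality at the fitted residual. By (2),

$$\langle\hat G,\tilde Z\gamma_*\rangle=\langle\hat G,Z\gamma_*\rangle\ge\min(\mathcal P)-\mathcal D_N(Y-Xc_*-Z\gamma_*),$$

and the right side has a positive limit. By (14), we may replace $\hat G$ by $\hat G^*$ on the left. It remains to note that

$$T_N(a^*)/N\ge\langle\hat G^*,\tilde Z\gamma_*\rangle^2\big/\big(\|\hat G^*\|^2\|\tilde Z\gamma_*\|^2\big).\qquad\square$$

For a fixed distribution-based measure, the second component of the limit law disappears under the following integrability condition:

$$\lim_{L\to\infty}\limsup_NP\big(\|\hat G1_{\{|\hat G_i|>L\}}\|>\eta\big)=0\quad\text{for every }\eta>0. \tag{15}$$

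It holds for CVaR, finite mixtures of CVaR and mean absolute deviation, whose dual weights are bounded. It also holds for standard deviation and the semideviations, where $|\hat G_i|\le O_P(1)(1+|\hat r_i|)$.

**Theorem 4** (normality for distribution-based measures). *Assume (A1), (A2), (I), $\gamma=0$ and (15). Then $\hat u$ is diffuse, $\hat A\hat t\Rightarrow\mathcal N_p$, and $\pi_N\to0$ in probability.*

**Proof.** By (13), $\|\hat G\|$ is bounded away from zero with probability tending to 1. With (15), this shows that $\hat u$ is diffuse.

Let $\psi$ be smooth with compact support, acting on vectors entrywise, and put $b(y)=\langle G(y),\psi(y)\rangle$. We first show that

$$\langle\hat G,\psi(\hat r)\rangle=b(\varepsilon)+o_P(1). \tag{16}$$

Let $\lambda=N^{-3/4}$ and $\varepsilon^+=\varepsilon+\lambda\psi(\varepsilon)$. The density of each $\varepsilon_i^+$ is $(1+O(\lambda))f$, and $N\lambda^2\to0$. Hence the total variation distance between the laws of $\varepsilon^+$ and $\varepsilon$ tends to zero. Since $b$ is bounded, $E[b(\varepsilon^+)-b(\varepsilon)]\to0$. Monotonicity of the subdifferential gives $b(\varepsilon^+)-b(\varepsilon)\ge-C\lambda$. Thus this difference tends to zero in probability.

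By (2) and the subgradient inequality,

$$\mathcal D_N(\hat r)+\lambda\langle\hat G,\psi(\varepsilon)\rangle\le\mathcal D_N(\varepsilon^+)\le\mathcal D_N(\varepsilon)+\lambda\langle G(\varepsilon^+),\psi(\varepsilon)\rangle.$$

Also $\mathcal D_N(\varepsilon)-\mathcal D_N(\hat r)\le\langle G(\varepsilon),X\hat t\rangle=O_P(1/N)$, because $X$ is independent of $\varepsilon$. Dividing by $\lambda$ gives $\langle\hat G,\psi(\varepsilon)\rangle\le b(\varepsilon)+o_P(1)$. The same argument applies to $-\psi$, and $\|\psi(\hat r)-\psi(\varepsilon)\|\to0$. This proves (16).

Write $X^\circ=X+\hat s\hat t^\top$. Taylor expansion and the identity $E[\psi'(\varepsilon_1)+\ell'(\varepsilon_1)\psi(\varepsilon_1)]=0$ give

$$N^{-1/2}X^{\circ\top}\psi(\hat r)=N^{-1/2}X^\top\psi(\varepsilon)+o_P(1). \tag{17}$$

Choose an orthonormal basis $\psi_1,\psi_2,\dots$ of $L^2(f)$ consisting of smooth functions with compact support. Put $G^m=\sum_{j\le m}\langle\hat G,\psi_j(\hat r)\rangle\psi_j(\hat r)$. After sorting, $\psi_j(\hat r)$ converges in $L^2(0,1)$ to $\psi_j(q)$, and these limits form an orthonormal basis. The nondecreasing functions bounded by $L$ form a compact subset of $L^2(0,1)$, on which expansions in this basis converge uniformly. By (15), therefore, $\|\hat G-G^m\|\to0$ in probability as first $N\to\infty$ and then $m\to\infty$. Theorem 1(a) gives the same conclusion for $N^{-1/2}X^{\circ\top}(\hat G-G^m)$.

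We have $\hat A\hat t=X^{\circ\top}\hat G/(\sqrt N\|\hat G\|)$. By (16) and (17), in the same iterated limit this differs negligibly from

$$\Big(\sum_{j\le m}b_j(\varepsilon)^2\Big)^{-1/2}\sum_{j\le m}b_j(\varepsilon)\,N^{-1/2}X^\top\psi_j(\varepsilon),$$

where $b_j$ corresponds to $\psi_j$. The Lindeberg theorem, applied conditionally on $\varepsilon$, gives the limit $\mathcal N_p$. Theorem 1(c) then forces $E\pi_N\to0$. $\square$

# 6 Sharpness

We first show that the second component in Theorem 1(c) cannot be omitted.

**Example 2** (occurrence of two extra degrees of freedom). *Let $x\sim\mathcal N_p$, let the errors be standard normal, and let $\gamma=0$. There are deviation measures $\mathcal D_N$ satisfying the hypotheses of Theorem 1(c) for which $\liminf E\pi_N>0$.*

**Detail.** We cut small caps from the unit ball of standard deviation. Work in the subspace $\mathbf 1^\perp$, centering all vectors. Put $\kappa=N^{-1/8}$ and $\lambda=\kappa\sqrt N$. Let $g_1,\dots,g_M$ be independent uniform unit vectors, independent of the data, and define

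$$\mathcal D_N(y)=\max\big\{|y|,\ \kappa^{-1}\max_jg_j\cdot y\big\}.$$

Say that $g_j$ *cuts* $y\ne0$ if $g_j\cdot y>\kappa|y|$. Choose $M$ so that the expected number of vectors cutting a given $y$ tends to a small constant $\rho>0$.

Let $e$ be the least squares residual, and let the columns of $O$ be an orthonormal basis for the centered regressors. The candidate residuals are $e-|e|O\theta/\lambda$, with $\theta\in\mathbb R^p$. Their slopes lie at distance $(1+o_P(1))|\theta|/\lambda$ from the least squares slopes.

The number of $g_j$ cutting $e$ is independent of the data and is asymptotically Poisson with mean $\rho$. For such a $g$, define $\mathcal E$ and $\xi$ by

$$g\cdot e=\kappa|e|(1+\mathcal E/\lambda^2),\qquad \xi=\sqrt N\,O^\top g.$$

A coordinate of a uniform unit vector in $\mathbf 1^\perp$ has density proportional to $(1-v^2)^{(N-4)/2}$. It follows that $(\mathcal E,\xi)$ converges to an independent pair consisting of a standard exponential variable and a standard normal vector.

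In particular, $\mathcal D_N(e)=|e|(1+O_P(\lambda^{-2}))$. Since $\mathcal D_N(y)\ge|y|$, the optimal $\theta$ is $O_P(1)$, and $\hat t=O_P(N^{-3/8})$. By rotation invariance, $\hat u$ is uniform on the unit sphere of $\mathbf 1^\perp$, so it is diffuse.

If nothing cuts $e$, the fit is least squares and $|\hat A\hat t|^2\Rightarrow\chi^2_p$. If exactly one $g$ cuts $e$, first ignore the others. The problem is to minimize

$$\max\Big\{\sqrt{1+|\theta|^2/\lambda^2},\ \ 1+(\mathcal E-\xi\cdot\theta)/\lambda^2\Big\}.$$

Its solution is $\theta=v\xi/|\xi|$, where $v>0$ and $v^2/2+v|\xi|=\mathcal E+o_P(1)$. With $y$ the resulting residual, the dual solution is proportional to $(1-\delta)y/|y|+\delta g/\kappa$. Orthogonality to $O$ forces $\delta=v/(v+|\xi|)+o_P(1)$. Hence $\hat A=(1+o_P(1))\lambda/\delta$, and

$$|\hat A\hat t|^2=(v+|\xi|)^2+o_P(1)=|\xi|^2+2\mathcal E+o_P(1)\ \Rightarrow\ \chi^2_{p+2}.$$

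This solves the full problem unless another $g_j$ cuts $y$, which has conditional probability at most $\rho+o(1)$.

Thus the distribution function of $|\hat A\hat t|^2$ is within $O(\rho^2)+o(1)$ of that of $(1-\rho)\chi^2_p+\rho\chi^2_{p+2}$. For small $\rho$, the probability that $|\hat A\hat t|^2>1$ exceeds its $\chi^2_p$ value by a fixed amount. By Markov's inequality, we can fix the $g_j$ for each $N$ so that this excess, the rate $o_P(N^{-1/4})$ and the diffuseness of $\hat u$ all persist. Theorem 1(c) then gives $\liminf E\pi_N>0$. $\square$

Next, in the normal model the rate hypothesis is necessary for Theorem 1(b), whatever the criteria.

**Theorem 5** (necessity of the rate). *Let $x\sim\mathcal N_p$, $z=(|x|^2-p)/\sqrt{2p}$ and $\gamma=0$, with standard normal errors. For any sequence of criteria, $Z^\top a\Rightarrow\mathcal N_1$ for all diffuse residual weights $a$ if and only if $\hat t=o_P(N^{-1/4})$.*

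**Proof.** Sufficiency is Theorem 1(b). For necessity, obtain $a$ by squaring the centered residuals, centering again and normalizing. We can write

$$\hat r_i=(1+|\hat t|^2)^{1/2}\,v\cdot(\varepsilon_i,x_i),\qquad v=(1,-\hat t)/(1+|\hat t|^2)^{1/2}.$$

Uniformly over unit vectors $v$, the squares of the centered values of $v\cdot(\varepsilon_i,x_i)$ have maximum $O_P(\log N)$ and sample standard deviation $\sqrt2+o_P(1)$. Hence $a$ is diffuse. Apply the central limit theorem to the sample covariances of $z$ with the quadratic monomials in $(\varepsilon_i,x_i)$. This gives

$$Z^\top a=(1+o_P(1))\Big(\sqrt{N/p}\,\frac{|\hat t|^2}{1+|\hat t|^2}+v^\top\Xi_Nv\Big),$$

where the matrices $\Xi_N$ are bounded in probability and their first diagonal entry converges in law to $\mathcal N_1$.

If $Z^\top a\Rightarrow\mathcal N_1$, tightness forces $\hat t\to0$, and therefore $v^\top\Xi_Nv\Rightarrow\mathcal N_1$. Adding the nonnegative first term then leaves the limit law unchanged. Comparing expectations of the arctangent shows that this term tends to zero in probability, which is the assertion. $\square$

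**Example 3** (discrete regressors). *Theorem 1(b) can fail when $x$ has no density, even for least squares.*

**Detail.** Let $x$ be uniform on $\{-1,0,1\}$, let $z$ be $x^2$ standardized, and let $\gamma=0$. Suppose that all three values occur in the sample. Almost surely, the only nonconstant vectors in $\{-1,0,1\}^N$ orthogonal to the centered residual are $\pm X$. Thus $Z$ is a function of $\hat r$. Taking $a$ proportional to the centered $Z$ gives diffuse weights with $Z^\top a/\sqrt N\to1$. $\square$

# 7 Conclusions

Under (A1) and (A2), the dual solution of a convex regression problem gives a chi-square test of the model whenever the slopes have error $o_P(N^{-1/4})$ and the dual weights are diffuse. For i.i.d. errors of finite variance, a simple truncation makes the test valid for every finite, lower semicontinuous, distribution-based deviation measure. For normal errors, this extends to all deviation measures lying between fixed multiples of mean absolute deviation and standard deviation. In these settings, this answers the testing question of [14]. Under the rate and diffuseness conditions, the standardized slopes have a limit law described by one mixing weight, and an allowance of two extra degrees of freedom covers every criterion.

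Several restrictions remain. The dimension is fixed, the regressors have a density, and the errors are independent of the regressors. Range-based measures are not finite on $\mathcal L^2$ and are covered only when the hypotheses of Theorem 1 can be checked separately. Theorem 5 and Example 3 concern arbitrary residual weights. They leave open whether the particular test based on the dual solution remains valid at slower rates or with discrete regressors.
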